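# Confining Heavy-Tailed Traffic with the Weighted Max-Weight Policy: Bottlenecks and Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-hop switched networks with unit service rates and independent IID arrivals. One queue receives traffic of infinite variance, and the traffic of the others has a finite moment of order above 2. Under Max-Weight scheduling, even queues that do not conflict with the heavy-tailed one can have infinite expected delay. We determine when constant queue weights, chosen as a function of the arrival rates, can prevent this. Assuming that the heavy-tailed traffic has a finite moment of order above 3/2, we prove that: (i) a queue can be protected throughout the stability region if and only if no facet inequality of that region involves both it and the heavy-tailed queue; (ii) in a conflict graph, delay instability can always be confined to the heavy-tailed queue and its neighbors if and only if the graph is perfect. The exponent 3/2 in (i) cannot be lowered. For bipartite conflict graphs and input-queued switches, any moment of order above 1 suffices.

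## 1 Introduction

We consider a switched queueing network in which one queue is fed by heavy-tailed traffic. The scheduler uses the weighted Max-Weight policy: given positive constants $w_i$, it serves in each slot a feasible set of queues with the largest value of $\sum w_iQ_i$. A queue is called **delay stable** if its mean steady-state delay is finite.

Markakis, Modiano, and Tsitsiklis [1] analyzed a system of three queues with equal weights, in which the heavy-tailed queue 1 conflicts with queue 3, and queue 3 conflicts with queue 2. Although queues 1 and 2 can be served together, queue 2 is delay unstable when its rate exceeds $(1+\lambda_1-\lambda_3)/2$. A burst at queue 1 fills queue 3, and queue 2 is starved while queue 3 drains. The speed of this draining depends on the weights, whereas the stability region does not. This raises a question: *is such indirect instability a property of the network, or an artifact of the weights?* In other words, when do the delay stability regions obtained from different weights cover the whole stability region?

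The study of Max-Weight scheduling goes back to [2]. Queues that conflict with a heavy-tailed queue were shown to be delay unstable in [3]. That paper also protects light-tailed queues by passing to the nonlinear Max-Weight-$\alpha$ policy, with exponents adapted to the tails; our question concerns the linear policy. Fluid models were used in [4] to prove delay instability and to construct Lyapunov functions. The strongest general result that we know is due to Sharifnassab and Tsitsiklis [5]. For a fixed Max-Weight policy, it reduces a robust form of delay stability to a condition on all perturbed fluid trajectories with jumps, which they note is hard to check. We use this reduction, and show that once the weights are free, the answer can be read from the facets of the stability region.

Weights have been used before to shape the backlog in other regimes. Stolyar [6] showed that, in heavy traffic near a facet, the weighted queue lengths align with the normal to that facet. Our instability proof adapts this idea to a fixed load. Chan, Armony, and Bambos [7] tune the weights to set the direction in which an overloaded system grows. Here the entire response to a burst must be controlled, and not only a limiting direction.

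Under the assumptions of Section 2, we prove the following.

1. Near a suitable point of any facet that involves the heavy-tailed queue, all queues involved in that facet are delay unstable, under all weights (Proposition 1).
2. If the heavy-tailed traffic has a moment of order above 3/2, then geometric weights, assigned in a greedy order determined by the rates, protect all queues that share no facet with the heavy-tailed queue (Proposition 2). This gives the two characterizations in the abstract (Corollaries 1 and 2). Geometrically separated weights are needed even on trees (Proposition 3).
3. In a network of five queues, a power-law tail of index at most 3/2 defeats all weights (Proposition 4).
4. A moment of order above 1 suffices for perfect graphs in which the neighbors of the heavy-tailed queue induce a disjoint union of cliques (Proposition 5). This covers the system of [1], all bipartite graphs, and all input-queued switches.

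Section 2 sets up the model and the tools. Sections 3 and 4 contain the instability and stability results. Section 5 treats heavier tails, and Section 6 describes what remains open.

## 2 Model and Definitions

We write $e_i$ for the $i$th unit vector, and $x(K)=\sum_{i\in K}x_i$. Inequalities between vectors are componentwise. For positive weights $w$, we let $\langle x,y\rangle_w=\sum_iw_ix_iy_i$, with norm $\|\cdot\|_w$, and $W=\mathrm{diag}(w)$.

### 2.1 The network and the policy

The queues are labeled $0,1,\dots,n$, with $n\ge1$. The **feasible schedules** form a family $\mathcal S$ of sets of queues, which contains the singletons and is closed under taking subsets. We identify sets with their indicator vectors. The network has **conflict graph** $G$ if $\mathcal S$ consists of the independent sets of $G$.

Time is slotted. If $A(t)\in\mathbb Z_+^{n+1}$ is the vector of arrivals in slot $t$, then
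$$Q_i(t+1)=[Q_i(t)-S_i(t)]^++A_i(t),\qquad S(t)\in\arg\max_{S\in\mathcal S}\langle Q(t),S\rangle_w .$$
Ties are broken uniformly at random.

### 2.2 The arrival processes

The processes $A_i(\cdot)$ are IID and mutually independent, with finite rates $\lambda_i>0$. Queue 0 is **heavy-tailed**, meaning that $\mathbb E[A_0(0)^2]=\infty$. For $i\ge1$, we assume that $A_i(0)$ has a finite moment of some order above 2. Some results also require that
$$\mathbb E[A_0(0)^{1+\gamma}]<\infty\quad\text{for some }\gamma>1/2. \tag{M}$$

### 2.3 The stability region and its bottlenecks

Let $P$ be the convex hull of $\mathcal S$. Its interior $\Lambda$ is the **stability region**, and we always assume that $\lambda\in\Lambda$. If $0\le y\le x$ and $x\in P$, then $y\in P$. Hence the irredundant description of $P$ has the form
$$P=\{x\ge0:\ a\cdot x\le1\text{ for all }a\in\mathcal A\},$$
where $\mathcal A$ is a finite set of nonnegative vectors.

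**Definition 1: (Bottlenecks)** The elements of $\mathcal A$ are called bottlenecks. A bottleneck $a$ contains queue $i$ if $a_i>0$. A queue $j\ge1$ is **remote** if no bottleneck contains both $j$ and $0$.

**Lemma 1: (Stability)** For all positive weights, $Q(t)$ converges in distribution to a limit $Q$ that does not depend on $Q(0)$, and the empty state is positive recurrent.

*Proof.* This is standard. Since $\lambda_i<1$ for all $i$, we have $\mathbb P(A(0)=0)>0$. So the empty state is aperiodic and reachable from every state. The increment $\Delta$ from a state $q\neq0$ satisfies
$$\|q+\Delta\|_w-\|q\|_w\le\frac{\langle q,\Delta\rangle_w}{\|q\|_w}+\min\Big\{2\|\Delta\|_w,\frac{\|\Delta\|_w^2}{\|q\|_w}\Big\}.$$
The mean of the first term is at most a negative constant, because $\lambda\in\Lambda$. The mean of the second tends to zero as $\|q\|_w\to\infty$, by dominated convergence. Foster's criterion applies. ∎

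**Definition 2: (Delay Stability)** Queue $j$ is delay stable if $\mathbb E[Q_j]<\infty$, and delay unstable otherwise. By Little's law, delay stability is the same as a finite mean packet delay.

### 2.4 The fluid model

For $q\in\mathbb R^{n+1}$, let
$$F(q)=\arg\max_{x\in P}\langle q,x\rangle_w,\qquad \Phi_\lambda(q)=\max_{x\in P}\langle q,x-\lambda\rangle_w\ge0 .$$
We call $p=Wq$ the vector of **prices**. The set $F(q)$ is a face of $P$. Since $P$ has finitely many vertices,
$$F(q')\subset F(q)\quad\text{for all }q'\text{ sufficiently close to }q. \tag{1}$$
A **fluid trajectory** is an absolutely continuous solution of $\dot q\in\lambda-F(q)$. We write $\dot q$ for the right derivative, and $N$ for the number of nonempty faces of $P$, including $P$ itself.

**Lemma 2: (Fluid Trajectories)** From each $q(0)\ge0$ there is a unique fluid trajectory. It is nonnegative, and $bq(t/b)$ is a fluid trajectory for every $b>0$. Moreover:

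(a) $\lambda-\dot q(t)$ is the point of $F(q(t))$ nearest to $\lambda$ in $\|\cdot\|_w$. The speed $\|\dot q\|_w$ is nonincreasing, and $\Phi_\lambda(q(t))$ has right derivative $-\|\dot q(t)\|_w^2$. The $\|\cdot\|_w$-distance between two trajectories is nonincreasing.

(b) The trajectory reaches zero in finite time and stays there. It consists of at most $N$ linear pieces.

*Proof.* The inclusion is the subgradient flow of the convex function $\Phi_\lambda$ for the inner product $\langle\cdot,\cdot\rangle_w$. Existence, uniqueness, and (a) hold for every such flow [8, Theorems 3.1 and 3.2]. The scaling property follows from $F(bq)=F(q)$. Nonnegativity holds because $q_i<0$ forces $x_i=0$ on $F(q)$.

For $q\ne0$, the face $F(q)$ does not contain $\lambda$, so the speed is bounded below by a positive constant. As $\Phi_\lambda\ge0$, the trajectory reaches zero, which is an equilibrium. The speed takes at most $N$ values, each on an interval. If it equals $s$ at two times $t_1<t_2$, then convexity gives
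$$s^2(t_2-t_1)=\Phi_\lambda(q(t_1))-\Phi_\lambda(q(t_2))\le\int_{t_1}^{t_2}\langle\dot q(t_1),\dot q(t)\rangle_w\,dt .$$
By the Cauchy–Schwarz inequality, $\dot q(t)=\dot q(t_1)$ almost everywhere on $[t_1,t_2]$. ∎

We need two results from the literature.

**Lemma 3 [9, Theorem 2]:** There is a constant $C$, depending on $\mathcal S$ and $w$, such that for every arrival sequence and every $k$, the fluid trajectory with $q(0)=Q(0)$ satisfies
$$\|Q(k)-q(k)\|\le C\Big(1+\|\lambda\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}(A(\tau)-\lambda)\Big\|\Big).$$

An **$\epsilon$-trajectory** starts at zero and has finitely many upward jumps in coordinate 0. Between jumps it solves $\dot q\in\lambda(t)-F(q)$. Here $\lambda(\cdot)$ is right-continuous and piecewise constant, has finitely many pieces, and satisfies $\|\lambda(t)-\lambda\|_\infty\le\epsilon$. We always take $\epsilon$ small enough that these rates lie in $\Lambda$.

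**Lemma 4 [5, Theorem 5.1]:** Let $\gamma>0$ and $\mathbb E[A_0(0)^{1+\gamma}]<\infty$. Suppose that, for some $\epsilon>0$, every $\epsilon$-trajectory with at most $1/\gamma$ jumps has $q_j\equiv0$. Then queue $j$ is delay stable.

The theorem in [5] is stated for unit weights, but with real-valued arrivals and schedules. Multiplying $Q$, $A$, and $\mathcal S$ by $W^{1/2}$ brings our model to that form. Our moment assumption on queues $1,\dots,n$ rules out jumps in their coordinates. The conclusion in [5] is that $\sup_t\mathbb E[Q_j(t)]<\infty$ from an empty start, and Fatou's lemma then gives Lemma 4.

The last lemma converts fluid growth into delay instability. Part (a) is the criterion of [4], with weights, and part (b) uses the two-burst mechanism of [5]. We include the proof, which follows the renewal argument of [1].

**Lemma 5: (One or Two Bursts)** Let $q$ be the fluid trajectory from $e_0$. Queue $j$ is delay unstable in each of the following cases:

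(a) $q_j(T)>0$ for some $T>0$.

(b) There are $t_1,\beta,T>0$ such that $q(t_1)\ne0$ and the fluid trajectory $q'$ from $q(t_1)+\beta e_0$ has $q'_j(T)>0$. In addition, $\mathbb P(A_0(0)=b)\ge cb^{-5/2}$ for some $c>0$ and all large $b$.

*Proof.* Let $Q(0)=0$, and let $R$ be the sum of $Q_j(t)$ up to the first return to zero. Since $\mathbb E[Q_j]=\mathbb P(Q=0)\,\mathbb E[R]$, it suffices to show that $\mathbb E[R]=\infty$.

Fix a small $\eta>0$, and let $b$ be large. Call a block of slots typical if all partial sums of $A-\lambda$, taken from its first slot, have norm at most $\eta b$. By the law of large numbers, a block of $O(b)$ slots is typical with probability at least $1/2$.

(a) Suppose that $A(0)=be_0$ and the next $\lfloor Tb\rfloor$ slots are typical. This has probability at least a constant times $\mathbb P(A_0(0)=b)$. By Lemma 3, $Q(1+k)$ is within $O(\eta b)$ of $bq(k/b)$ for $k\le Tb$. Since zero is absorbing, $q$ is bounded away from zero on $[0,T]$. So, if $\eta$ is small, the network does not empty during this period, and $R\ge c_1b^2$ for a constant $c_1>0$. Summing over $b$ gives $\mathbb E[R]=\infty$.

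(b) For each integer $t\in[t_1b,(t_1+\eta)b]$, consider the event that:

- $A(0)=be_0$, and slots $1,\dots,t-1$ are typical;
- $A(t)=b'e_0$ for some $b'\in[\beta b,(\beta+\eta)b]$, and the next $\lfloor Tb\rfloor$ slots are typical.

Its probability is at least $c_2b^{-5/2}b^{-3/2}$. For $\eta<\beta/3$ these events are disjoint, since a typical block cannot contain a burst of size $\beta b$. By Lemma 3, $Q(t+1)$ is within $O(\eta b)$ of $bq'(0)$. By Lemmas 2(a) and 3, the process then stays within $O(\eta b)$ of the scaled trajectory $q'$. As before, the network does not empty, and $R\ge c_3b^2$. Hence $\mathbb E[R]\ge c_4\sum_b b\cdot b^{-4}\cdot b^2=\infty$. ∎

## 3 Delay Instability under All Weights

If queue $j$ cannot be served together with queue 0, then $\dot q_j(0)=\lambda_j$ on the trajectory from $e_0$. By Lemma 5(a), such a queue is always delay unstable, as is queue 0. We now show that, at suitable rates, sharing a bottleneck with queue 0 has the same effect.

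**Proposition 1:** Let $a$ be a bottleneck whose support $I$ contains queue 0. Let $z$ lie in the relative interior of
$$Z=\{x\in P:\ a\cdot x=1,\ x_i=0\text{ for }i\notin I\}.$$
There is $r>0$ such that, if $\lambda\in\Lambda$ and $\|\lambda-z\|_\infty<r$, then every queue in $I$ is delay unstable under every positive weight vector.

The idea is that the queues in $I$ must eventually be drained. While this happens, each is served at least at its arrival rate, which pins the service vector near $z$. The policy selects such a vector only if the prices on $I$ are proportional to $a$. The difficulty is to make $r$ independent of $w$, since the queues outside $I$ may have enormous weights. The bound on the number of linear pieces takes care of this.

*Proof.* Fix $\eta\in(0,1/2)$, to be specified in terms of $P$, $a$, and $z$, and set $r=\eta^{N+1}$. Let $w$ be arbitrary, and let $q$ be the fluid trajectory from $e_0$.

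**Step 1: a linear piece that is both long and late.** Let $\tau$ be the first time at which $q_i=0$ for all $i\in I$. Split $[0,\tau]$ into linear pieces at times $0=t_0<\dots<t_m=\tau$, with $m\le N$. Let $l$ be the least index with $\tau-t_{l+1}\le\eta(\tau-t_l)$, and let $D=t_{l+1}-t_l$. Then $\tau-t_l\ge\eta^N\tau$ and $D\ge(\tau-t_l)/2$. Therefore,
$$\tau-t_{l+1}\le2\eta D,\qquad \tau\le2\eta^{-N}D. \tag{2}$$

**Step 2: on this piece, the service vector is close to $z$.** Let $x=\lambda-\dot q$ on $(t_l,t_{l+1})$. A queue $i\in I$ is empty at time $\tau$ and drains at rate at most 1, so
$$(\lambda_i-x_i)D\le q_i(t_{l+1})\le\tau-t_{l+1}.$$
By Eq. (2), $x_i\ge z_i-3\eta$. Since $a\cdot x\le1=a\cdot z$, we also get $a_i(x_i-z_i)\le3\eta\|a\|_1$.

A queue $i\notin I$ starts empty, so $x_iD\le\lambda_i\tau$. As $\lambda_i<\eta^{N+1}$, Eq. (2) gives $x_i\le2\eta$.

Thus $\|x-z\|_\infty\le K\eta$, where $K$ depends only on $a$. We choose $\eta$ so that every face of $P$ within distance $K\eta$ of $z$ contains $z$.

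**Step 3: the prices are proportional to $a$.** Let $t\in(t_l,t_{l+1})$ and $p=Wq(t)$. Since $x\in F(q(t))$, we have $z\in F(q(t))$. So $p$ is maximized over $Z$ at a relative interior point, and is therefore constant on $Z$.

The set $Z$ is the image of the facet $\{x\in P:a\cdot x=1\}$ under the map that sets the coordinates outside $I$ to zero. Hence it has dimension $|I|-1$. It follows that $p_i=ca_i$ for all $i\in I$, and $c>0$ because $t<\tau$. Lemma 5(a) completes the proof. ∎

For example, the conflict graph $C_5$ has the bottleneck inequality $\sum_ix_i\le2$. If all rates are slightly below $2/5$, then all five queues are delay unstable, whatever the weights.

## 4 Delay Stability under Greedy Weights

We now show that, under (M), Proposition 1 describes the only obstruction.

**Proposition 2:** For every $\lambda\in\Lambda$ there is a positive weight vector, depending only on $\mathcal S$ and $\lambda$, under which all remote queues are delay stable whenever (M) holds.

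To explain the construction, suppose first that queue 0 conflicts with a single queue, queue 1. After a burst, their prices become equal and then fall together. If the other queues stay empty, queue 1 is served at rate
$$\frac{w_1\lambda_1+w_0(1-\lambda_0)}{w_0+w_1}.$$
When $w_0\ll w_1$, this is barely above $\lambda_1$, and the rest of the network hardly notices the draining.

With several queues around queue 0, a small $w_0$ is not enough. The service claimed by one queue may be offered to another that needs less, and the latter then drains quickly. We therefore let the queues claim their service one at a time, on separate time scales. The next queue is always the one that takes the least away from queue 0. We show that, in this order, a backlog never has to be drained quickly.

*Proof.* We construct weights and $\epsilon>0$ such that, at all times on every $\epsilon$-trajectory with at most one jump,
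$$F(q(t))\text{ contains a point }x\text{ with }x_i\le\lambda_i\text{ for all }i\ge1. \tag{3}$$

This suffices. If $j$ is remote, every bottleneck $a$ containing $j$ has $a_0=0$, so $a\cdot x\le a\cdot\lambda<1$. Hence $x+\eta e_j\in P$ for small $\eta>0$, and the optimality of $x$ forces $q_j(t)=0$. Under (M) we have $1/\gamma<2$, so Lemma 4 applies.

**Step 1: the greedy order.** For $x\ge0$ with $x_0=0$, let
$$\psi(x)=\max\{y\ge0:\ x+ye_0\in P\},$$
with $\psi(x)=-\infty$ if $x\notin P$. This function is concave and nonincreasing. Write $x^{[k]}=\sum_{i=1}^kx_ie_i$.

Relabel queues $1,\dots,n$ recursively, so that $i=k+1$ maximizes $\psi(\lambda^{[k]}+\lambda_ie_i)$ over $i>k$. Let $m_k=\psi(\lambda^{[k]})$, so that $1=m_0\ge\dots\ge m_n>0$. Let $k_0$ be the largest $k$ with $m_k=1$. We claim that, for $k_0\le k<n$,
$$x\in P,\quad x^{[k]}=\lambda^{[k]},\quad x_0\ge m_{k+1}\quad\Longrightarrow\quad x_i\le\lambda_i\text{ for all }i\ge1. \tag{4}$$

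Fix $i>k_0$ and $y>\lambda_i$, and put $g_k(u)=\psi(\lambda^{[k]}+ue_i)$. It is enough to show that $g_k(y)<m_{k+1}$ for $k_0\le k<i$, which we do by induction on $k$.

First, $g_k(y)<m_k$. For $k=k_0$, this follows from $g_k(y)\le g_k(\lambda_i)\le m_{k+1}<m_k$. For $k>k_0$, it follows from $g_k(y)\le g_{k-1}(y)$ and the induction hypothesis. Now $g_k(0)=m_k>g_k(y)$ and $0<\lambda_i<y$. Unless $g_k(y)=-\infty$, concavity gives $g_k(y)<g_k(\lambda_i)\le m_{k+1}$. This proves Eq. (4).

**Step 2: the weights.** For a nonempty face $F$ and $0\le k\le n$, let
$$F^k=\{x\in F:\ x^{[k]}=\lambda^{[k]}\}.$$
The **stage** of $F$ is the largest $k$ with $F^k\ne\emptyset$. The faces are compact and finite in number, so there is $\delta\in(0,1)$ such that, for all $F$ and $k$:

(i) if $F^k=\emptyset$, then $\|x^{[k]}-\lambda^{[k]}\|_\infty\ge2\delta$ for all $x\in F$;

(ii) if $\psi(x^{[k]})-x_0<\delta$ for all $x\in F$, then $x_0=\psi(x^{[k]})$ for all $x\in F$.

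For (ii), note that $\psi(x^{[k]})-x_0\ge0$ on $P$. For each pair $(F,k)$ on which this difference is not identically zero, take $\delta$ below one of its positive values.

Choose $0<\theta\le\delta^3/(8n)$ and $0<\epsilon\le\delta\theta^{n+1}$, and set
$$w_i=\theta^i\quad(1\le i\le n),\qquad w_0=\theta^{n+1}.$$

An $\epsilon$-trajectory stays at zero until its jump, and there Eq. (3) holds with $x=\lambda$. After shifting and rescaling, we may assume that the jump occurs at time 0 and that the prices satisfy $p(0)=e_0$. Write $F_t=F(q(t))$, and let $\sigma(t)$ be its stage. The face $F_0=\{x\in P:x_0=1\}$ contains $e_0+\lambda^{[k_0]}$, so $\sigma(0)\ge k_0$.

**Step 3: the stage never decreases.** Let $\|\lambda'-\lambda\|_\infty\le\epsilon$ and $1\le k\le n$. Let $s$ be the $\|\cdot\|_w$-distance from $\lambda'$ to a face $F$. If $F$ has stage at least $k$, then a point of $F^k$ shows that
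$$s^2\le\epsilon^2+2\theta^{k+1}\le3\theta^{k+1}<\delta^2\theta^k .$$
If $F$ has stage less than $k$, then (i) gives
$$s^2\ge\delta^2\theta^k. \tag{5}$$
On the closure of each interval on which $\lambda(t)$ is constant, $q$ is a fluid trajectory for that rate vector, and $s$ is its speed. The speed is nonincreasing, so $\sigma(t)$ is nondecreasing.

**Step 4: the later queues have small prices.** Let $\tau_k=\inf\{t\ge0:\sigma(t)\ge k\}$. We have $\Phi_\lambda(q)=\Phi_{\lambda(t)}(q)+\langle q,\lambda(t)-\lambda\rangle_w$. For $t<\tau_k$, Lemma 2(a) and Eq. (5) therefore give
$$\frac{d}{dt}\Phi_\lambda(q(t))\le-s^2+\epsilon s\le-\frac{s^2}{2}\le-\frac{\delta^2\theta^k}{2}.$$
Since $\Phi_\lambda\ge0$ and $\Phi_\lambda(q(0))\le1$, we obtain $\tau_k\le2\delta^{-2}\theta^{-k}$. Also, $|\dot p_i|\le w_i$. Hence, for $t\le\tau_k$,
$$p_i(t)\le\frac{2\theta}{\delta^2}\le\frac{\delta}{4n}\quad(i>k),\qquad p_0(t)\ge\frac34 .$$

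Let $x\in F_t$, and compare it with the point $x^{[k]}+\psi(x^{[k]})e_0$ of $P$. The optimality of $x$ gives
$$p_0(t)\big(\psi(x^{[k]})-x_0\big)\le\sum_{i>k}p_i(t)x_i\le\frac\delta4 .$$
By (ii),
$$x_0=\psi(x^{[k]})\qquad\text{for all }t\le\tau_k\text{ and }x\in F_t. \tag{6}$$
This also holds for $k=0$, since $\tau_0=0$.

**Step 5: no queue is served too fast.** If $\sigma(t)=n$, then Eq. (3) holds by definition. Now let $k_0\le k<n$. By Step 3 and Eq. (1), the set of times with stage $k$ is the interval $J=[\tau_k,\tau_{k+1})$. Suppose that it is nonempty.

For $t\in J$, the set $F_t^k$ is nonempty and convex, and it contains no point with $x_{k+1}=\lambda_{k+1}$. So $x_{k+1}-\lambda_{k+1}$ has a single, nonzero sign on $F_t^k$. By Eq. (1), this sign is locally constant in $t$, and hence constant on $J$.

At $t=\tau_k$, Eq. (6) shows that every $x\in F_t^k$ has $x_0=m_k\ge m_{k+1}$. By Eq. (4), the sign is negative.

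Consequently, for every $t\in J$ and $x\in F_t^k$, we have $x^{[k+1]}\le\lambda^{[k+1]}$. Applying Eq. (6) with $k+1$ gives
$$x_0=\psi(x^{[k+1]})\ge m_{k+1}.$$
A second use of Eq. (4) yields Eq. (3). ∎

Propositions 1 and 2 together answer our question.

**Corollary 1: (Protectable Queues)** For a queue $j\ge1$, the following are equivalent:

(a) For every $\lambda\in\Lambda$, some positive weight vector makes queue $j$ delay stable for all arrival distributions with rates $\lambda$ that satisfy (M).

(b) No bottleneck contains both queue $j$ and queue 0.

A graph is **perfect** if, in each of its induced subgraphs, the chromatic number equals the size of the largest clique. By a theorem of Chvátal [10], this holds if and only if
$$P=\{x\ge0:\ x(K)\le1\text{ for every clique }K\}. \tag{7}$$

**Corollary 2: (Perfect Graphs)** For a conflict graph $G$, the following are equivalent:

(a) For every location of the heavy-tailed queue and every $\lambda\in\Lambda$, there are positive weights under which, whenever (M) holds, the delay unstable queues are exactly the heavy-tailed queue and its neighbors.

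(b) $G$ is perfect.

*Proof.* If $G$ is perfect, every bottleneck is the indicator of a clique. So every non-neighbor of the heavy-tailed queue is remote, and Proposition 2 applies. The remaining queues are always delay unstable, as noted in Section 3.

Conversely, every bottleneck has $a_i\le1$, since $e_i\in P$. If its support is a clique, then its inequality follows from the inequality of that clique. So if Eq. (7) fails, some bottleneck contains two nonadjacent queues. Make one of them heavy-tailed, and apply Proposition 1. ∎

The weights of Proposition 2 vary with the rates and are widely spread. Neither feature can be avoided, even on a tree.

**Proposition 3:** Let the conflict graph consist of the paths $0-i-i'$, for $i=1,\dots,d$. Let $g=1/(d+2)$ and $0<\zeta<g$, and set
$$\lambda_0=g,\qquad\lambda_i=ig,\qquad\lambda_{i'}=1-ig-\zeta .$$
If all the queues $i'$ are delay stable, then, with the convention $w_{d+1}=w_0$,
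$$w_k\ge(g/\zeta-1)\,w_{k+1},\qquad k=1,\dots,d.$$

*Proof.* The rates lie in $\Lambda$ by Eq. (7). By Lemma 5(a), all $q_{i'}$ vanish on the trajectory from $e_0$. Its service vector $x=\lambda-\dot q$ therefore has $x_{i'}=\lambda_{i'}$, and so $x_i\le ig+\zeta<1$.

Let $h=p_0-\sum_{i=1}^dp_i$. If $h<0$, some queue $i$ is served at rate 1, which is impossible. While $h>0$, queue 0 is served at rate 1 and $h$ decreases. So $h$ reaches zero, with queues $1,\dots,d$ all nonempty, and then stays at zero.

Consider the interior of a later linear piece, before the network empties, and let $U$ be the set of nonempty queues among $1,\dots,d$. Every optimal schedule contains either queue 0 or all of $U$. So the queues in $U$ are served at the common rate $\nu=1-x_0$, and the equation $\dot h=0$ reads
$$\sum_{i\in U\cup\{d+1\}}w_i(ig-\nu)=0. \tag{8}$$
With $k=\min U$, we get $kg<\nu\le kg+\zeta<(k+1)g$. Thus the first queue of $U$ decreases and the others increase. In particular, the first queue of $U$ cannot have been empty at the start of the piece.

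It follows that $U$ runs through the sets $\{k,\dots,d\}$, for $k=1,\dots,d$. For each of them, Eq. (8) gives $w_k\zeta\ge w_{k+1}(g-\zeta)$. ∎

For $\zeta=g/3$, the weights must span a factor of at least $2^d$. Letting $\zeta\to0$ shows that no single weight vector works for all rates.

## 5 Heavier Tails

Condition (M) allowed us to consider one burst at a time. Without it, a second burst can push the prices off the path constructed in Section 4. The next result shows that the exponent in (M) is sharp for general scheduling constraints.

**Proposition 4:** Consider five queues, in which the pairs $\{0,2\}$, $\{0,3\}$, and $\{1,4\}$ conflict, and at most two of the queues $0,1,2,3$ can be served at once. Let
$$\lambda=(0.2,\ 0.5,\ 0.6,\ 0.6,\ 0.2),$$
and let $\mathbb P(A_0(0)=b)\sim cb^{-1-\alpha}$, with $c>0$ and $1<\alpha\le2$. Then queue 4 is remote, and some positive weight vector makes it delay stable if and only if $\alpha>3/2$.

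*Proof.* The polytope $P$ is given by $x\ge0$ and
$$x_0+x_2\le1,\qquad x_0+x_1+x_2+x_3\le2,\qquad x_0+x_3\le1,\qquad x_1+x_4\le1 .$$
Indeed, the first three rows have consecutive ones in each column, so they define an integral polytope in $[0,1]^4$. Queue 4 can then be added to any schedule that omits queue 1. Hence $\lambda\in\Lambda$ and queue 4 is remote. If $\alpha>3/2$, Proposition 2 applies.

Let $\alpha\le3/2$, and let $w$ be arbitrary. By Lemma 5(a), we may assume that $q_4\equiv0$ on the trajectory from $e_0$. Take $t_1$ in the interior of the last linear piece before this trajectory reaches zero. There the service vector satisfies $x\ge\lambda>0$. The second inequality then gives $x_0+x_2\le0.9$ and $x_0+x_3\le0.9$, so only the second and fourth inequalities can be tight at $x$.

Since $x$ maximizes $p(t_1)\cdot x$ over $P$, the vector $p(t_1)$ is a nonnegative combination of the normals to these two inequalities. As $p_4(t_1)=0$, it is a positive multiple of $(1,1,1,1,0)$.

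Now double $q_0$. The prices become proportional to $(2,1,1,1,0)$, and $\{0,1\}$ is the only optimal schedule. Queue 4 starts to grow, and Lemma 5(b) applies. ∎

In many standard networks, repeated bursts do no such harm.

**Proposition 5:** Let the conflict graph be perfect, and suppose that the neighbors of queue 0 induce a disjoint union of cliques. For every $\lambda\in\Lambda$ there are positive weights under which every other non-neighbor of queue 0 is delay stable, provided that $\mathbb E[A_0(0)^{1+\gamma}]<\infty$ for some $\gamma>0$. The weights do not depend on $\gamma$.

Bipartite graphs satisfy the hypothesis. So do input-queued switches, whose conflict graphs are line graphs of bipartite graphs: the neighbors of a queue form two cliques, one for its input port and one for its output port.

For the proof, we exhibit a cone of prices that is preserved by the fluid dynamics and by every jump, and on which the queues to be protected are empty.

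*Proof.* Order each clique of neighbors arbitrarily. For a neighbor $i$, let $K_i$ consist of $i$ and its predecessors in its clique, and let $i^+$ be its successor. A coordinate with index $i^+$ is read as zero if there is no successor.

Label the neighbors $1,\dots,d$ so that $\lambda(K_1)\le\dots\le\lambda(K_d)$. The labels then increase along each clique. Let $\eta>0$ be small, in terms of the graph and $\lambda$, and let $\theta=\epsilon=\eta/(3n)$. Set $w_i=\theta^i$ for $1\le i\le d$, and $w_0=\theta^{d+1}$. The other weights are arbitrary.

Define the linear forms
$$c_i(p)=p_i-p_{i^+}\quad(1\le i\le d),\qquad c_0(p)=p_0-\sum_{i=1}^dc_i(p),$$
and the cone
$$\mathcal C=\{p:\ c_i(p)\ge0\text{ for }0\le i\le d,\ \ p_j=0\text{ for }j>d\}.$$
For $p\in\mathcal C$,
$$p\cdot x=c_0(p)\,x_0+\sum_{i=1}^dc_i(p)\big(x_0+x(K_i)\big). \tag{9}$$
Jumps in coordinate 0 preserve $\mathcal C$. By Lemma 4, it suffices to show that the fluid dynamics preserve it too, for every rate vector $\lambda'$ with $\|\lambda'-\lambda\|_\infty\le\epsilon$.

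We use the viability theorem [11, Section 4.2]. It concerns a bounded, upper semicontinuous differential inclusion with nonempty compact convex values, and a closed set. If at each point of the set some allowed velocity lies in the tangent cone, then from each such point some solution remains in the set. Our solutions are unique. So it is enough to find, for each $p\in\mathcal C$, a maximizer $x$ of $p\cdot x$ over $P$ such that $u=W(\lambda'-x)$ satisfies
$$u_j=0\quad(j>d),\qquad c_i(u)\ge0\quad\text{whenever }c_i(p)=0. \tag{10}$$
We always take $x_j=\lambda_j'$ for $j>d$. Note that $|u_i|\le w_i$ for all $i$. If $p=0$, we take $x=\lambda'$.

**Case 1: $c_0(p)>0$.** Take $x_0=1$ and $x_1=\dots=x_d=0$. This point lies in $P$, and it is optimal by Eq. (9). For $1\le i\le d$, we have $u_i=\theta^i\lambda'_i\ge\theta^{i+1}\ge u_{i^+}$, so Eq. (10) holds.

**Case 2: $c_0(p)=0$ and $p\ne0$.** Let $k$ be the least index with $c_k(p)>0$. For $1\le i\le d$, define positive target rates $r_i=\lambda'_i+\xi_i$, where
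$$\xi_i=\begin{cases}\eta\theta^{k-i},& i\in K_k,\\ -\theta^{k+1-i},& i<k,\ i\notin K_k,\\ -\eta,& i>k,\ c_i(p)=0,\\ (n+2)\eta,& i>k,\ c_i(p)>0.\end{cases}$$
Let $L=r(K_k)$. Then
$$\lambda(K_k)+2\eta/3\le L\le\lambda(K_k)+2\eta<1 .$$
Set $x_0=1-L$, and define $x_1,\dots,x_d$ by $x(K_i)=\min\{L,r(K_i)\}$. Thus each clique is filled in order, up to the level $L$, and $0\le x_i\le r_i$.

A clique containing queue 0 has total service at most 1. Any other clique $K$ has $x(K)\le\lambda(K)+O(\eta)<1$. By Eq. (7), $x\in P$.

If $i>k$ and $c_i(p)>0$, then
$$r(K_i)\ge\lambda(K_k)-\eta/3-(n-1)\eta+(n+2)\eta\ge L .$$
Hence $x_0+x(K_i)=1$ whenever $c_i(p)>0$, and $x$ is optimal by Eq. (9).

If $i<k$ and $i\notin K_k$, then $r(K_i)\le\lambda(K_k)+\eta/3\le L$. Hence $x_i=r_i$ for all $1\le i\le k$. It follows that $u_i=-\eta\theta^k$ on $K_k$, and $u_i=\theta^{k+1}$ for the other neighbors $i<k$. Also, $u_i\le\theta^{k+1}$ for $i>k$. This gives $c_i(u)\ge0$ for $1\le i<k$.

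If $i>k$ and $c_i(p)=0$, then $u_i\ge\eta\theta^i\ge\theta^{i+1}\ge u_{i^+}$.

Finally, $\sum_{i=1}^dc_i(u)$ is the sum of $u_i$ over the first elements of the cliques. The clique of $k$ contributes $-\eta\theta^k$, and each other clique contributes at most $\theta^{k+1}$. Since $u_0\ge-\theta^{k+1}$,
$$c_0(u)\ge\eta\theta^k-n\theta^{k+1}>0 .$$
This verifies Eq. (10). ∎

## 6 Discussion

There are two different ways in which a burst can reach a queue that does not conflict with its source. One is through a common bottleneck, and at suitable rates no weights can block it. The other is through the fast draining of intermediate queues, as in [1]. Under (M), the second way can be closed for all remote queues at once. Perfect graphs are exactly the conflict graphs in which the first way never occurs.

The weights that we construct require knowledge of the arrival rates, and Proposition 3 shows that some such knowledge is necessary. Our proofs allow perturbed rates, so the same weights work in a neighborhood of the nominal rate vector. For all other rates in $\Lambda$, the network is still stable, by Lemma 1.

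Three questions remain open. First, the network of Proposition 4 is not described by a conflict graph, and we do not know whether (M) can be weakened in Corollary 2 for all perfect graphs. Second, for a queue that shares a bottleneck with queue 0, we have found an open set of rates at which it cannot be protected, but we have not determined the full set. Third, with several heavy-tailed queues, each one calls for its own greedy order, and these orders need not agree.

## References

[1] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay stability regions of the Max-Weight policy under heavy-tailed traffic. arXiv:1207.5746, 2012.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37, 1992.

[3] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Max-Weight scheduling in queueing networks with heavy-tailed traffic. *IEEE/ACM Transactions on Networking*, 22, 2014. arXiv:1108.0370.

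[4] M. G. Markakis, E. Modiano, and J. N. Tsitsiklis. Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations. *Mathematics of Operations Research*, 43:460–493, 2018.

[5] A. Sharifnassab and J. N. Tsitsiklis. Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. *Annals of Applied Probability*, 33, 2023. Theorem numbering follows arXiv:2111.07420.

[6] A. L. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. *Annals of Applied Probability*, 14, 2004.

[7] C. W. Chan, M. Armony, and N. Bambos. Fairness in overloaded parallel queues. arXiv:1011.1237, 2010.

[8] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[9] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. *Stochastic Systems*, 10, 2020. Theorem numbering follows arXiv:1810.09180.

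[10] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

[11] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
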